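# A short proof of Kalai–Smorodinsky selection in repeated games

Claude

*Autonomous unpublished manuscript*

Patient players can sustain many different payoffs in a repeated game. Jindani (2020) proposed a two-player learning rule that selects among them: with long enough memory and enough patience, its stochastically stable states are subgame-perfect equilibria with payoffs near the Kalai–Smorodinsky solution. I give a short, self-contained proof. It rests on one estimate of how often the players are uncertain, and on the fact that a patient player cannot raise her continuation payoff much by deviating from an equilibrium. Like the original argument, it needs the number of mistakes to matter more than the payoffs expected by those who make them. An example shows that this condition must cover all beliefs, which the inequality stated in the original paper does not ensure.

JEL classification: C72, C73

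Keywords: repeated games, learning, stochastic stability, bounded memory

## 1 Introduction

The folk theorem leaves open which equilibrium patient players will play. Learning can bring them close to some equilibrium, whether by Bayesian updating (Kalai and Lehrer 1993) or by hypothesis testing (Foster and Young 2003), but those results do not say which. Jindani (2020) gives a rule that does. Two players best respond to bounded-memory beliefs, abandon beliefs that are contradicted too often, and make more mistakes when they expect less. In the long run they play a subgame-perfect equilibrium whose payoffs approximate the bargaining solution of Kalai and Smorodinsky (1975).[1]

Jindani's proof describes the limit sets of the unperturbed process, analyses the resistances between them, and compares their radiuses. It uses five lemmas, a theorem of Ellison (2000), and the bounded-memory folk theorem of Barlo, Carmona and Sabourian (2016). Yang and Wu (2025) and Wang and Wu (2026) have since obtained related selection results by resistance trees, for different rules and for approximate equilibria.

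I give a direct proof. One estimate shows that a state cannot be stable if it leads to uncertainty more easily than a benchmark equilibrium does. It then suffices to write down two paths to uncertainty, one from a wrong belief and one from a low payoff. No limit set has to be identified, and no general theorem on stochastic stability is needed.

The second path is the main new step. Jindani assigns each mistake to whichever player is worse off at the time. This guarantees a saving on the first mistake only, so the benchmark must approximate the bargaining solution with a precision that depends on the parameters of the rule. I let the player who starts with the low payoff make all the mistakes. Her continuation payoff must stay low, since otherwise she would have made them on purpose. Every mistake is then cheap, and one benchmark serves for all values of the parameters.

Two points about the statement need care. First, the original proof chooses the memory of strategies after the players' tolerance for discrepancies, although the tolerance must exceed twice the memory. Here the memory is chosen first and the discount factor second, and the result holds for every admissible tolerance. Second, the original proof uses an upper bound on the cost of a mistake that does not follow from its stated assumptions. Without such a bound the theorem is false, as I show by example. I therefore state the assumption on mistakes in the form that the original argument uses, slightly weakened.

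Several ingredients are borrowed. The costless path out of uncertainty and, with a small change, the path from a wrong belief are Jindani's. Comparing waiting times is the idea behind Ellison's theorem, and the last-visit count that I use is familiar from proofs of Kac's (1947) recurrence formula. The benchmark equilibrium is a two-player case of the theorem of Barlo, Carmona and Sabourian. I construct it explicitly because its payoffs must be controlled after every history. The construction uses mutual minmax punishments (Fudenberg and Maskin 1986) and a marker that neither player can produce alone, as in the proof by Mailath and Olszewski (n.d.).

Section 2 describes the rule, and section 3 contains the theorem, its proof, and the example.

[1] A revised version appeared as Jindani 2022. I have not compared its text, and my comments on statements and proofs concern the 2020 version.

## 2 The learning rule

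Two players repeat a finite game with action profiles $A=A_1\times A_2$ and payoff functions $u_1,u_2$. They use pure actions and evaluate payoff streams by their discounted average, with common discount factor $\delta\in(0,1)$. Pure minmax payoffs are normalised to zero.

Let $V^*$ be the set of strictly positive vectors in the convex hull of $u(A)$, and assume that it is non-empty. Each player then has at least two actions, since otherwise her opponent's minmax payoff would be his maximum payoff. Put $\bar v_i^*=\sup_{v\in V^*}v_i$. The *Kalai–Smorodinsky profile* $x$ maximises $\min_i v_i/\bar v_i^*$ over $V^*$. The two ratios are equal at $x$, or else a small move in favour of the player with the lower ratio would raise the minimum. Call their common value $\rho\in(0,1]$.

Fix positive integers $k$, $\tau$ and $m$ with
$$\tau>2k,\qquad m>2k+\tau .$$
A *$k$-history* lists the last $k$ action profiles, and a *strategy* for $i$ is a map $s_i:A^k\to A_i$. By an *equilibrium* I mean a subgame-perfect pair of such strategies: after every history, each is optimal against the other among strategies of any memory. Continuation payoffs in an equilibrium are at least the minmax payoff, zero.

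A state consists of the last $m$ action profiles and a mood for each player. In each period the players act, the history is updated, and moods are revised. The players randomise independently, as follows.

> *Certain.* Player $i$ holds a belief $s_j'$, which is a strategy for $j$, and a strategy $s_i$ that is a best response to it after every history. Let $U_i$ be her continuation payoff under $(s_i,s_j')$ at the current history. With probability $\varepsilon^{f(U_i/\bar v_i^*)}$ she makes a mistake and draws her action uniformly. Otherwise she follows $s_i$. She then counts the *discrepancies*: the actions of either player in the last $m-k$ periods that differ from those prescribed by $(s_i,s_j')$. If there are more than $\tau$, she becomes uncertain with probability $b\in(0,1)$. Otherwise her mood is unchanged.

> *Uncertain.* Player $i$ draws her action from a fully mixed distribution. With probability $b'\in(0,1)$ she then draws a belief, picks one of its best responses uniformly, and becomes certain. Any belief that matches the opponent's actions in the last $m-k$ periods has positive probability. Her distributions over actions and beliefs may depend on the history and on her previous strategy, which her mood records, but not on $\varepsilon$.[2]

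The function $f:\mathbb R\to(0,\infty)$ is non-decreasing, and strictly increasing on $[0,1]$. (Jindani takes it to be continuous and strictly increasing everywhere.) A certain player *deviates* if her action differs from the one her own strategy prescribes. The *cost* of the deviation is the exponent $f(U_i/\bar v_i^*)$. Let $\bar c$ be the largest cost over all players, beliefs and histories. The last assumption is that the number of deviations matters more than their costs:
$$\tau\bar c<(\tau+1)f(0). \tag{1}$$
This holds in every game if, for instance, $f$ takes values in $(\tau,\tau+1)$.

Jindani expresses this assumption as
$$\tau f(1)<(\tau+1)f(\underline v/\bar v), \tag{2}$$
where $\underline v\le0$ and $\bar v>0$ are the lowest and highest stage payoffs, and takes $\bar c\le f(1)$ in the proof of his lemma 4. Together these imply (1). The bound $\bar c\le f(1)$ is valid if $f$ is constant above 1, or if no stage payoff of either player $i$ exceeds $\bar v_i^*$. In general, however, a player with a wrong belief may expect more than $\bar v_i^*$, and example 1 shows that (2) alone is insufficient.

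The rule defines a finite Markov chain $P^\varepsilon$. For $\varepsilon\in(0,1)$, let $\mu^\varepsilon$ be a stationary distribution. A state $z$ is *stochastically stable* if $\mu^\varepsilon(z)$ does not tend to zero with $\varepsilon$. A *limit set* is a recurrent class of $P^0$, and it is stochastically stable if it contains such a state.

[2] These distributions and the uniform draws can be replaced by any others, even ones that depend on $\varepsilon$, as long as the probabilities required to be positive stay bounded away from zero.

## 3 The result

**Theorem 1** (Jindani 2020, with the assumption on mistakes in the form (1))**.** Suppose that $\tau>2k$, $m>2k+\tau$, and (1) holds.

(i) If an equilibrium exists, then in every stochastically stable limit set both players are certain, their beliefs are correct, and their strategies are constant and form a subgame-perfect equilibrium.

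(ii) For every $\lambda>0$ there is a $k_0$, and for every $k\ge k_0$ a $\delta_0<1$, such that the following holds when $\delta\ge\delta_0$. An equilibrium exists, and in every state of every stochastically stable limit set the continuation payoff of each player $i$ is at least $x_i-\lambda$. The thresholds $k_0$ and $\delta_0$ do not depend on $\tau$, $m$ or $f$.

The existence assumption in (i) is plainly necessary, and it is also a standing assumption of the original proof.

Dividing $u_i$ by $\bar v_i^*$ does not change the process, so in the proof I take $\bar v_i^*=1$ and $x=(\rho,\rho)$. Let $B=\max_{i,a}|u_i(a)|$, and let $Y$ be the set of states in which someone is uncertain.

A *path* is a finite, possibly empty, sequence of transitions that have positive probability when $\varepsilon>0$. Its *cost* is the total cost of the deviations that certain players make along it. Since $b,b'<1$, moods can always stay as they are, and in the paths below they change only when I say so. A path of cost $r$ from $z$ to $z'$ has probability at least $\kappa\varepsilon^r$ for some constant $\kappa>0$, so stationarity gives
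$$\mu^\varepsilon(z')\ge\kappa\varepsilon^r\mu^\varepsilon(z). \tag{3}$$
Taking $r=0$ shows that every state of a stochastically stable limit set is stochastically stable.

The first lemma contains all the probability that is needed.

**Lemma 1.** Suppose that some equilibrium $s$ gives both players at least $\theta$ after every history. Then every path from a stochastically stable state to $Y$ costs at least $(\tau+1)f(\theta)$.

*Proof.* Put $R=(\tau+1)f(\theta)$. By (3), it suffices to show that $\mu^\varepsilon(y)=O(\varepsilon^R)$ for each $y\in Y$. Let $G$ be the set of states in which both players are certain, hold $s$ as their strategies and beliefs, and count no discrepancies.

There is a costless path from $y$ to $G$. If one player is certain, the other contradicts her belief for $\tau+1$ periods, and she becomes uncertain too. Both then play according to $s$ for $m$ periods and adopt it. After loops are removed, this path does not revisit $y$. Its probability is at least some constant $\kappa>0$.

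Now start in $G$. Until the process enters $Y$, each action is a deviation from $s$ with conditional probability at most $\varepsilon^{f(\theta)}$. For the first entry to occur in a given period, $\tau+1$ of the $2m$ most recent actions must be deviations made since the start. By a union bound, this has probability at most $\beta=4^m\varepsilon^R$. So the process avoids $Y$ for $L=\lfloor1/(2\beta)\rfloor$ periods with probability at least $1/2$.

Hence, from $y$, the probability of not returning to $y$ within $L$ periods is at least $\kappa/2$. Run the process from $\mu^\varepsilon$ over the dates $0,\dots,L$. Each date is the last visit to $y$ with probability at least $\mu^\varepsilon(y)\kappa/2$. These $L+1$ events are disjoint, so
$$\mu^\varepsilon(y)\le\frac{2}{\kappa(L+1)}\le\frac{4\beta}{\kappa}.\qquad\square$$

The second lemma supplies the benchmark. It replaces the folk theorem cited in the original proof and does not involve the learning rule. I use the one-shot deviation principle: in a discounted repeated game, a strategy profile is subgame perfect if no player gains, after any history, by deviating once and conforming thereafter (Fudenberg and Tirole 1991, theorem 4.2).

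**Lemma 2.** Let $0<\theta<\rho$. There are $k_0$ and $\delta_1<1$ such that, for all $k\ge k_0$ and $\delta\ge\delta_1$, some equilibrium gives both players at least $\theta$ after every history.

*Proof.* Let $d$ be a profile in which each player minmaxes the other, so that $u_i(a_i,d_j)\le0$ for all $a_i$. Let $e$ differ from $d$ in both coordinates. One player alone cannot turn $d$ into $e$, or $e$ into $d$.

Write $x$ as a convex combination of stage payoffs. Since $u(d)\le0\ll x$, dropping $d$ and rescaling the other weights lowers neither payoff. Approximating the weights by frequencies gives a long sequence of profiles $w=w_1\dots w_n$ that avoids $d$, has $w_1=w_n=e$, and is such that each player's average payoff $v_i$ over $wd$ exceeds $\theta$. Choose an integer $T$ with $(T-n-1)\theta>(n+2)B$, and write $d^T$ for $T$ successive plays of $d$.

Say that a history is *at step $t$*, where $0\le t<n$, if it ends in
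$$d^T\,w_1\dots w_t\qquad\text{or}\qquad wd\,w_1\dots w_t .$$
The step is unique, being the number of periods since the last $d$. Prescribe $w_{t+1}$ at step $t$, and $d$ after all other histories. Memory $k_0=T+n$ suffices for this.

The cycle $(wd)^\infty$ starts within $n+1$ periods from any step, and after at most $T$ plays of $d$ from any other history. So $i$'s continuation payoffs tend to $v_i$ uniformly as $\delta\to1$. Take $\delta$ large enough that they all exceed $\theta$.

Suppose that one player deviates after a history $h$, producing the profile $a$.

- If $a=d$, the prescribed profile was neither $d$ nor $e$, so $h$ ends neither in $d$ nor in $w$. Exactly $T-1$ further plays of $d$ therefore precede the cycle.
- If $a\ne d$, then $ha$ is at no step. For it could only be at a step $t\ge1$, and then $h$ would be at step $t-1$ with $a$ prescribed. Nor does $ha$ end in $w$. If it did, then $a=e$, so $d$ was not prescribed and $h$ was at a step, necessarily $n-1$, with $a$ again prescribed. Exactly $T$ plays of $d$ therefore precede the cycle.

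Let $W$ and $W'$ be $i$'s payoffs from $(wd)^\infty$ and $d^T(wd)^\infty$. Both are positive. Where $d$ is prescribed, conforming gives $i$ at least $W'$ and deviating gives at most $\delta W'$. At any step, conforming gives at least $\delta^{n+1}W-(1-\delta^{n+1})B$ and deviating gives at most $(1-\delta)B+\delta^TW$. As $\delta\to1$, the difference between these bounds, divided by $1-\delta$, tends to
$$(T-n-1)v_i-(n+2)B>0 .$$
So no one-shot deviation is profitable when $\delta$ is close to 1. □

It remains to give the two paths.

*Proof of theorem 1.* (i) Let $z$ be stochastically stable. By lemma 1 with $\theta=0$, every path from $z$ to $Y$ costs at least $(\tau+1)f(0)$. In particular $z\notin Y$.

Suppose that $i$'s belief $s_j'$ differs from $j$'s strategy $s_j$ at some $k$-history. Let the players play out that $k$-history, stopping as soon as they are at any $k$-history where $s_j'$ and $s_j$ differ. This takes at most $k$ periods and $\ell\le2k<\tau$ deviations. Each is a discrepancy for $i$, because $s_j'$ and $s_j$ have agreed so far. In the next period both follow their strategies, which gives $i$ one more discrepancy at no cost. Then $i$ alone deviates for $\tau-\ell$ periods. She has now seen at least $\tau+1$ discrepancies in at most $k+1+\tau\le m-k$ periods, and becomes uncertain. This path costs at most $\tau\bar c<(\tau+1)f(0)$, a contradiction.

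So beliefs are correct at $z$, and the strategies, being best responses to them, form an equilibrium. Strategies change only by way of $Y$, so they are constant on a stochastically stable limit set.

(ii) We may assume that $\lambda<\rho$. Take $k_0$ and $\delta_1$ from lemma 2 with $\theta=\rho-\lambda/2$. Given $k\ge k_0$, put $N=|A|^k$ and choose $\delta_0\in[\delta_1,1)$ with $2B(1-\delta_0^N)\le\lambda/2$.

Let $\delta\ge\delta_0$, and let $z$ be stochastically stable with $k$-history $h$. By the proof of (i), the players hold an equilibrium $s$ and correct beliefs at $z$. Write $U_i(g)$ for $i$'s continuation payoff under $s$ at a $k$-history $g$, and suppose that $U_i(h)<\rho-\lambda$.

Let $i$ alone deviate for $\tau+1$ periods and then become uncertain. Consider any $k$-history $g$ at which she deviates. She can reach $g$ from $h$ against $s_j$, and by omitting loops she can do so in $t<N$ periods. Going there and then following $s_i$ cannot be better than following $s_i$ throughout, so
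$$U_i(h)\ \ge\ -(1-\delta^t)B+\delta^tU_i(g)\ \ge\ U_i(g)-2B(1-\delta^N)\ \ge\ U_i(g)-\lambda/2 .$$
Hence $U_i(g)<\theta$. Each of her $\tau+1$ deviations therefore costs less than $f(\theta)$. This contradicts lemma 1, applied to the equilibrium of lemma 2. □

The proof is complete. The following example shows that (2) cannot stand in for (1), however large $k$ and $\delta$ are.

**Example 1.** Each player has actions $C$, $D$ and $D'$. Both get 2 if both play $C$, and 0 if neither does. If just one plays $C$, she gets $-1$ and her opponent gets 3. Thus $\bar v_i^*=8/3$, and always playing $D$ is an equilibrium. Take any $k$, any $\tau>2k$ and any $\delta\ge0.98$. Let $m=2k+\tau+1$, and let new beliefs be drawn with full support. Choose a continuous, strictly increasing $f$ that satisfies (2) and has $f(1.1)>(\tau+1)f(1)$. This is possible because (2) does not restrict $f$ above 1.

Let $G$ consist of the states in which the history alternates between $(D,D)$ and $(D',D')$, and both players are certain with the following strategies and beliefs. Each plays $D'$ if her own last action was $D$, and $D$ otherwise. Each believes that her opponent plays $D'$ if his own last action was $D$, and $C$ otherwise.

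The play that she expects does not depend on her actions, so her strategy is a best response. She expects $C$ for ever from the next period at the latest, so $U_i/\bar v_i^*\ge9\delta/8>1.1$. She is contradicted only in every second period, so she counts at most $\lceil(k+\tau+1)/2\rceil\le\tau$ discrepancies. The process therefore leaves $G$ with probability at most $\beta=2\varepsilon^{f(1.1)}$ per period.

As in lemma 1, $G$ can be reached from every state of $Y$ at no cost. That proof, with this $G$ and $\beta$, shows that every path from a stochastically stable state to $Y$ costs at least $f(1.1)$. But when beliefs are correct, continuation payoffs are feasible and non-negative, hence at most $8/3$. Then $\tau+1$ deviations lead to $Y$ at a cost of at most $(\tau+1)f(1)<f(1.1)$. So in every stochastically stable state someone holds a wrong belief.

## 4 Conclusion

Under condition (1), Jindani's selection result comes down to two comparisons with a benchmark equilibrium. A wrong belief saves one mistake on the way to uncertainty. A low payoff, for a sufficiently patient player, makes every mistake on the way cheaper.

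The argument uses neither the continuity of $f$ nor the Pareto efficiency of $x$. The bargaining solution enters only through the units in which payoffs are measured when they determine mistakes. Whatever those units are, the rule favours the player who is worse off in them, and measuring each payoff against $\bar v_i^*$ gives the Kalai–Smorodinsky profile.

## References

Barlo, M., G. Carmona and H. Sabourian. 2016. 'Bounded memory Folk Theorem'. *Journal of Economic Theory* 163: 728–774.

Ellison, G. 2000. 'Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution'. *Review of Economic Studies* 67: 17–45.

Foster, D. P., and H. P. Young. 2003. 'Learning, hypothesis testing, and Nash equilibrium'. *Games and Economic Behavior* 45: 73–96.

Fudenberg, D., and E. Maskin. 1986. 'The Folk Theorem in repeated games with discounting or with incomplete information'. *Econometrica* 54: 533–554.

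Fudenberg, D., and J. Tirole. 1991. *Game theory.* Cambridge, MA: MIT Press.

Jindani, S. 2020. 'Equilibrium selection in repeated games'. Working paper, University of Oxford, 26 January.

———. 2022. 'Learning efficient equilibria in repeated games'. *Journal of Economic Theory* 205: 105551.

Kac, M. 1947. 'On the notion of recurrence in discrete stochastic processes'. *Bulletin of the American Mathematical Society* 53: 1002–1010.

Kalai, E., and E. Lehrer. 1993. 'Rational learning leads to Nash equilibrium'. *Econometrica* 61: 1019–1045.

Kalai, E., and M. Smorodinsky. 1975. 'Other solutions to Nash's bargaining problem'. *Econometrica* 43: 513–518.

Mailath, G. J., and W. Olszewski. n.d. 'Folk theorems with bounded recall under (almost) perfect monitoring—Addendum'. Unpublished note.

Wang, H., and M. Wu. 2026. 'How learning selects equilibria and when it leads to collusion'. arXiv:2610.36306.

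Yang, R., and M. Wu. 2025. 'Learning with episodic hypothesis testing in general games: A framework for equilibrium selection'. arXiv:2507.23149.
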